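# Adaptation in Changing Environments without Weak Links: The Role of Conformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society in which everybody takes the same action cannot see that the other action has become better. Acemoglu, Ozdaglar and Pattathil (2023) argue that weak links are needed to escape this trap. Their theorem covers the cases in which the payoff $\tau$ from matching a neighbor restrains nobody or restrains everybody. We study the cases in between and find that strong links can suffice. Our results concern myopic Bayesian agents who adjust one at a time, with trembles no more frequent than payoff shocks. For $0<\tau\le1$ and $\tau n$ large, the best $n$-agent network without weak links plays the inferior action with long-run frequency of order $\log(\tau n)/(\tau n)$, however rare trembles are. Networks with degrees between $\delta\ge1$ and $\Delta$ can approach full efficiency exactly when $\tau\delta\le1<\tau(\Delta-2)$. Deliberate design is not needed: in the giant component of a sparse Erdős–Rényi network, welfare tends to one as first $n\to\infty$ and then $\tau\to0$, although at $\tau=0$ it is barely above that of random choice when trembles are rare.

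## 1 Introduction

Pressure to conform is usually counted among the obstacles to adaptation. It discourages people from trying alternatives, and it keeps them from acting on what they know. Yet a small group whose members conform to each other can keep a practice alive after everybody else has dropped it. If conditions later favor that practice, outsiders can see that it works. This paper asks whether this force can do the job that has been assigned to weak links.

### 1.1 Main Argument

We use the model of Acemoglu, Ozdaglar and Pattathil (2023), henceforth AOP. Agents choose between two actions, and the identity of the better one changes over time. An agent earns one extra unit from the better action, and $\tau$ for each strongly-linked neighbor whom she matches. She learns which action is better only by seeing both in use. Welfare is the long-run fraction of agents on the better action.

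AOP conclude that any network without weak links has welfare close to $1/2$ when trembles are rare. Their Theorem 3 establishes this when $\tau$ is at most the reciprocal of the maximum degree, or above the reciprocal of the minimum degree. A large network with dispersed degrees will typically satisfy neither condition. We show that the conclusion does not extend to the range in between.

The reason is that an agent changes her action only if she is both informed and willing, and the network can separate these two attributes. Consider a small group joined to the rest of society through one well-connected member. When the rest of society switches, she learns that her action is inferior. She keeps it, because most of her neighbors use it. A less connected member of the group would be willing to switch, but sees only one action and learns nothing. The group therefore holds its action until a tremble informs such a member, and then it adopts whichever action is best at that moment.

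Different groups are reset at different times, so $m$ groups hold nearly independent samples of past best actions. With probability about $1-2^{-m}$ one of them is currently right, and a large core that observes them all is then right too. Making trembles rarer slows the creation and the destruction of diversity equally, so the long-run benefit survives.

We verify that this behavior is a Bayesian-Nash equilibrium (Theorem 1). For this equilibrium, with trembles no more frequent than payoff shocks, we prove three main results.

First, we find the exact range of degrees for which strong links can deliver adaptation (Theorem 2).

Second, we determine the smallest loss attainable without weak links, asymptotically within a factor of $2.41$ and uniformly in $0<\tau\le1$ (Theorem 3). This loss vanishes as society grows. For fixed rates of change and of weak-link activation, large networks without weak links therefore outperform every network in the regime analyzed by AOP, including their star (Corollary 1).

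Third, the required groups arise by chance (Theorem 4). Consider large sparse random networks with a giant component and an unbounded, light-tailed degree distribution. A small taste for conformity gives the giant component welfare near one if a positive fraction of agents have a single neighbor. If everybody has at least two neighbors, welfare stays near $1/2$ when trembles are rare.

### 1.2 Broader Context

The closest antecedent of our mechanism is in the philosophy of science. Weatherall and O'Connor (2021) simulate a bandit problem with a fixed state and a preference for conformity. They describe polarized outcomes in which an agent on the boundary of a clique knows the better action but does not use it, so that her clique never learns. This is the insulation on which we build. They find conformity to be mostly harmful, with exceptions that work through the transient diversity studied by Zollman (2010). With a changing state, insulated groups provide a lasting benefit, whose minimal cost we quantify.

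There is also an analogy with the storage effect in ecology (Chesson and Warner, 1981), in which long-lived individuals carry a species through unfavorable periods.

### 1.3 Economics and Game Theory Literatures

Example 2 of AOP exhibits an equilibrium in which both actions are played in a strongly-connected network, and AOP note that conformity can maintain diversity in this way. They do not ask whether such profiles arise from the initial consensus, survive trembles, or raise welfare. Other studies of social learning with a changing state include Moscarini, Ottaviani and Smith (1998), Dasaratha, Golub and Hak (2023) and Lévy, Pęski and Vieille (2024). Their agents have access to private signals, whereas ours learn only by comparing actions in use.

Our insulated sets are a variant of the cohesive sets of Morris (2000), and small groups also give innovations a foothold in Young (2011). Arditti, Como, Fagnani and Vanelli (2021) study threshold dynamics under a time-varying external field, and relate consensus to the absence of cohesive partitions. Proposition 1 below is an analogue of that result. Their agents respond to the field directly, so disagreement has no informational value.

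Among our methods, the use of the giant cluster of low-degree agents follows Watts (2002). The lower bound on the loss adapts a device of Janson (1990), who differentiates a Laplace transform and applies a correlation inequality. He bounds the probability that a random count vanishes from above, and we need a bound from below.

### 1.4 Rest of the Paper

Section 2 presents the model and Section 3 describes the equilibrium. Section 4 studies designed networks, Section 5 studies random networks, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Network, Actions and Rewards

Agents are the vertices of a simple undirected graph $G$ on a set $V$ with $|V|=n$. All links are strong. Agent $i$ has neighbors $N(i)$ and degree $d_i$, and we write $N[i]=N(i)\cup\{i\}$.

Time is continuous. Payoff shocks arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda>0$, and $T_0=0$. In *epoch* $k$, the interval $(T_{k-1},T_k]$, the better action is $A_k\in\{0,1\}$. The $A_k$ are independent fair coins. Everybody starts with action $0$.

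The material payoff of the better action exceeds that of the other by one. Each agent also receives $\tau>0$ for every neighbor who plays her action. She maximizes her current expected payoff.

### 2.2 Information Structure

Trembles arrive according to an independent Poisson process of rate $\epsilon>0$. At each, a uniformly chosen agent takes the opposite action for an instant. A tremble matters only through what it reveals. An epoch contains at least one tremble with probability
$$q=\frac{\epsilon}{\lambda+\epsilon}.$$

Agent $i$ observes the actions and material payoffs in $N[i]$. As in Definition 2 of AOP, she learns the better action when both actions appear in $N[i]$, through disagreement or through a tremble. We then call her *informed*. The payoff of a single action says nothing about which action is better.

### 2.3 Average Welfare

Let $R_k$ be the set of agents playing $A_k$ at the end of epoch $k$. We call these agents *right* and the others *wrong*. Long-run average welfare is
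$$\mathcal S^G=\lim_{k\to\infty}\frac{\mathbb E|R_k|}{n},$$
and the *loss* is $1-\mathcal S^G$.

## 3 Equilibrium Characterization

Coordination games have many equilibria, so a selection is needed. We rule out coordinated jumps.

**Definition 1 (Inertial adjustment).** An informed agent who plays the worse action switches if the better action is a best response to her neighbors' current actions. Switches take place one at a time, instantaneously, until none is possible. There are no other switches.

For networks without weak links, this rule gives the dynamics of AOP in the two cases they treat. All our results refer to it.

### 3.1 Cascades and Insulated Sets

Put $h=\lfloor1/\tau\rfloor$. An informed agent with $x$ neighbors on the better action switches when $1+\tau x\ge\tau(d_i-x)$, that is, when $d_i-2x\le h$. Call her *flexible* if $d_i\le h$, so that she is willing to switch alone. Let $F$ be the set of flexible agents, and put
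$$r_i=\max\{1,\lceil (d_i-h)/2\rceil\}.$$
Absent a tremble, agent $i$ needs $r_i$ neighbors on the better action to be both informed and willing. For $B\subseteq V$, let $U(B)$ be the set obtained from $B$ by repeatedly adding any agent $i$ with at least $r_i$ neighbors in the current set.

**Definition 2 (Insulated set).** A set $C$ is *insulated* if every $i\in C$ has fewer than $r_i$ neighbors outside $C$.

Two properties follow directly from the definitions.

- **(P1)** The set $V\setminus U(B)$ is insulated, and it contains every insulated set disjoint from $B$.
- **(P2)** Let $i$ belong to an insulated set $C$. If $d_i\le h+2$, then all her neighbors are in $C$. If $d_i>h$, then at least $(d_i+h+1)/2$ of them are.

Let $X_k$ be the set of agents playing $1$ at the end of epoch $k$, with $X_0=\emptyset$. Let $Z_k$ be the union of the sets $F\cap N[i]$ over the agents $i$ who tremble in epoch $k$. The $Z_k$ are i.i.d. and independent of the coins $A=(A_1,A_2,\dots)$.

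**Lemma 1.** *Under inertial adjustment,*
$$
X_k=\begin{cases}U(X_{k-1}\cup Z_k)&\text{if }A_k=1,\\[2pt] V\setminus U\big((V\setminus X_{k-1})\cup Z_k\big)&\text{if }A_k=0.\end{cases}\tag{1}
$$
*The same formula holds within an epoch, using the trembles that have occurred so far. Moreover:*

1. *The set of wrong agents is always insulated, and $\mathcal S^G$ exists.*
2. *For fixed shock times and trembles, the set of agents playing $1$ at any time is nondecreasing in $A$.*
3. *For fixed $Z_1,\dots,Z_k$, the sets $X_k(A)$ and $X_k(1-A)$ are disjoint.*

### 3.2 Beliefs and Best Responses

A Bayesian agent also draws inferences from the absence of news. A flexible agent inside an insulated group knows that her information is old, and might be expected to switch on her own. The next theorem shows that she has no reason to do so.

**Theorem 1.** *For every $\tau>0$ and every network without weak links, inertial adjustment yields a Bayesian-Nash equilibrium. That is, at every time other than the instants of shocks and trembles, each agent's action maximizes her current expected payoff, given her neighbors' actions and everything she has observed.*

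The key is part 2 of Lemma 1. It implies that continued unanimity in an agent's neighborhood never tips her belief against the action she learned last.

## 4 Adaptation to Change

### 4.1 When Is Welfare Low?

Adaptation with rare trembles requires room to store both actions.

**Proposition 1.** *If $G$ has no two disjoint nonempty insulated sets, then*
$$\mathcal S^G\le\frac12+\frac{\epsilon}{\lambda+2\epsilon}.$$

### 4.2 Adaptation in Enclave Networks

Let $\tau\le1$, so that $h\ge1$, and put $s=\max\{h+3,5\}$. An *enclave* is the following graph on $s$ agents. Start from the complete graph on a *gatekeeper* $g$ and agents $w_1,\dots,w_{h+2}$.

- If $h\ge2$, delete the links $w_1w_2$ and $w_1w_3$.
- If $h=1$, delete the link $w_1w_2$ and add one agent linked only to $w_1$.

An *enclave network* consists of $m$ enclaves and a *core* of $n-ms\ge\max\{m,h+2\}$ agents. The core agents sit on a circle, and each is linked to the $\lceil h/2\rceil$ nearest agents on either side. Each gatekeeper has one link to the core, and these links go to distinct agents.

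This network is connected. Gatekeepers have degree $h+3$, and all other agents have degree between $h$ and $h+2$. Each enclave has exactly one flexible member.

**Proposition 2.** *If $0<\tau\le1$ and $0<\epsilon\le\lambda$, an enclave network satisfies*
$$1-\mathcal S^G\le\frac{ms}{2n}+\Big(\frac{1+ms/n}{2}\Big)^m .$$

The first term is the cost of keeping the enclaves, and the second bounds the chance that all of them are wrong. Neither depends on $\epsilon$ or $\lambda$. For example, with $\tau=2/5$, a society of $1000$ agents with seven enclaves of five has welfare above $0.97$, however small $\epsilon/\lambda$ is.

The construction uses the smallest possible spread of degrees.

**Theorem 2 (When strong links suffice).** *Let $\tau>0$ and let $1\le\delta\le\Delta$ be integers. Consider networks without weak links whose degrees lie in $[\delta,\Delta]$.*

1. *If $\tau\delta>1$ or $\tau(\Delta-2)\le1$, then every such network has $\mathcal S^G\le\frac12+\frac{\epsilon}{2(\lambda+\epsilon)}$.*
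2. *If $\tau\delta\le1<\tau(\Delta-2)$, then there are connected networks of this kind whose welfare tends to one as $n\to\infty$, uniformly over $0<\epsilon\le\lambda$.*

Thus the bound in Theorem 3 of AOP extends to maximum degrees larger by two than they allow, and no further.

### 4.3 Most Adaptive Networks

A better design might let groups overlap, or arrange for them to hold opposite actions rather than independent ones. The next theorem shows that such refinements can gain at most a constant factor.

**Theorem 3 (The cost of adaptation).** *Let $L^*$ be the smallest loss among networks of $n$ agents without weak links. As $\tau n\to\infty$, uniformly over $0<\tau\le1$ and $0<\epsilon\le\lambda$,*
$$(1-o(1))\,\frac{(h+2)\ln(\tau n)}{2n}\;\le\;L^*\;\le\;(1+o(1))\,\frac{s\log_2(\tau n)}{2n}.$$
*Enclave networks attain the upper bound. In particular, $L^*$ is of order $\log(\tau n)/(\tau n)$.*

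The ratio of the two bounds is asymptotically $s/((h+2)\ln2)$. This is below $2.41$, and it tends to $1/\ln2\approx1.44$ as $\tau\to0$. In order of magnitude, stronger conformity makes adaptation cheaper, because smaller groups can insulate themselves. This continues up to $\tau=1$, beyond which no agent with a neighbor ever moves.

The lower bound rests on the following inequality.

**Lemma 2.** *Let $G$ be connected and have an agent of degree greater than $h$. Let $Y$ be a random insulated set that is a nondecreasing function of finitely many independent coins. If $\mathbb P(i\in Y)\le1/2$ for all $i$, then*
$$\mathbb P(Y=\emptyset)\ge\exp\Big(-\frac{2\,\mathbb E|Y|}{h+2}\Big).$$

We apply it to the agents who play $1$ while $0$ is better. If there are none, society is likely to miss the next change. The lemma says that each reduction of this risk by a factor $e$ costs at least $(h+2)/2$ wrong agents on average, whatever the architecture.

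We can now compare the two routes to adaptation. In AOP, weak links are activated by a clock of rate $\gamma$, and $d_{\max}$ denotes the maximum number of strong links of an agent.

**Corollary 1.** *Fix $0<\tau\le1$, $\lambda$ and $\gamma$. For all large $n$ there is an enclave network on $n$ agents with the following property. For every $0<\epsilon\le\lambda$, its welfare exceeds the welfare, under the dynamics of AOP, of every network of strong and weak links with $\tau d_{\max}\le1$.*

Weak links protect diversity by slowing the flow of information, which also delays the response to a change. An enclave takes in nothing from the core, while the core observes its gatekeeper continuously.

## 5 Adaptation in Random Networks

For each $n$, fix a degree sequence $d_1,\dots,d_n$. We assume that:

- the empirical degree distribution converges to a distribution $(p_j)$ with unbounded support;
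- $\frac1n\sum_id_i^8$ is bounded in $n$;
- $\sum_jj(j-2)p_j>0$, the usual condition for a giant component.

Let $G_n$ be the largest component of a uniformly random simple graph with these degrees. We regard $G_n$ as the whole society. "With high probability" refers to the draw of the graph as $n\to\infty$.

**Theorem 4.** *Under these assumptions:*

1. *Suppose $p_1>0$. For every $\eta>0$ there is $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0)$, with high probability $\mathcal S^{G_n}\ge1-\eta$ for all $0<\epsilon\le\lambda$.*
2. *Suppose every degree is at least two. There is $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0)$, with high probability $\mathcal S^{G_n}\le\frac12+\frac{\epsilon}{\lambda+2\epsilon}$ for all $\epsilon,\lambda>0$.*

By conditioning on the degrees, part 1 applies to the Erdős–Rényi network with any fixed mean degree above one. At $\tau=0$ the same network has welfare at most $(1+q)/2$, by Theorem 3 of AOP. Welfare in the large-population limit is therefore discontinuous at $\tau=0$.

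In part 1, actions are stored by well-connected agents whose neighbors, with one exception, know nobody else. These agents are a tiny fraction of society, but a large society has many of them. In part 2 no small set is insulated, and any two large insulated sets overlap.

## 6 Discussion and Conclusions

In this model, adaptation with rare trembles requires some agents to keep an inferior action where others can see it. Slow communication is one way to achieve this. We have shown that conformity combined with unequal degrees is another, and we have determined its minimal cost up to a small constant.

Our results concern long-run welfare under inertial adjustment. Diversity takes a long time to build up when trembles are rare, and the population needed in part 1 of Theorem 4 may be very large when $\tau$ is small. Several questions remain.

- We do not know the exact constant in Theorem 3.
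- The lower bound uses monotonicity, which can fail when weak links compete for activations. Networks that combine enclaves with weak links might do better.
- A patient agent inside an enclave may wish to experiment. This would reset her enclave more often and could reduce its value to everybody else.

## Appendix

We use the inequality of Harris (1960): two nondecreasing functions of finitely many independent coins have nonnegative covariance. The following lemma, which relies only on formula (1), is used for both designed and random networks.

**Lemma A1.** *Let $C_1,\dots,C_m$ be disjoint insulated sets that together contain a fraction $w$ of the agents. Let $Q_l$ be the set of agents $i$ for whom $N[i]$ contains a flexible member of $C_l$. Say that $i\in Q_l$ resets $C_l$ if $C_l\subseteq U(F\cap N[i])$. Suppose that each $Q_l$ is nonempty and that at least a fraction $\pi$ of its members reset $C_l$. Then*
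$$\limsup_{k\to\infty}\mathbb P(\text{no }C_l\text{ is contained in }R_k)\le\Big(1-\frac{\pi\lambda}{2(\lambda+\epsilon w)}\Big)^m.$$

**Proof.** By (P2), $Q_l\subseteq C_l$, so the $Q_l$ are disjoint. List the shocks before $T_k$ and the trembles by members of $Q=\bigcup_lQ_l$ in reverse order, starting from $T_k$ and counting time $0$ as a shock. The numbers of these trembles in different epochs are independent and geometric. The list is therefore an i.i.d. sequence stopped at its $k$th shock, and we extend it to an infinite one. Each term is a shock with probability $\rho\ge\lambda/(\lambda+\epsilon w)$. Otherwise it is a tremble by a uniform member of $Q$.

For each $l$, consider the first tremble from $Q_l$ in the list. Call it *good* if its agent resets $C_l$ and the next term is a shock. The positions of these $m$ trembles, taken in increasing order, are stopping times. Hence each is followed by a shock with probability $\rho$, independently. Given which terms are shocks and which set $Q_l$ each tremble comes from, the trembling agents are independent and uniform in their sets. The number $J$ of good trembles therefore stochastically dominates a $\mathrm{Binomial}(m,\pi\rho)$ variable.

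With probability tending to one as $k\to\infty$, all $m$ trembles appear before the $k$th shock of the list. Suppose they do. Each good tremble is the earliest listed tremble of its epoch, so good trembles lie in different epochs.

If the tremble for $C_l$ is good and lies in epoch $j$, then all of $C_l$ plays $A_j$ at the end of that epoch. None of $Z_{j+1},\dots,Z_k$ meets $C_l$. By (1) and (P1), all of $C_l$ still plays $A_j$ at the end of epoch $k$.

So if no $C_l$ is contained in $R_k$, then $J$ distinct coins all differ from $A_k$. Given the list, this has probability at most $2^{-J}$. Finally, $\mathbb E\,2^{-J}\le(1-\pi\rho/2)^m$. ∎

### Proof of Lemma 1

During epoch $k$ agents move only to $A_k$, and every member of $Z_k$ ends up playing it. Any other agent $i$ who moves has at least $r_i$ neighbors on $A_k$. Indeed, if she is flexible she needs one such neighbor to be informed, and otherwise she needs $r_i$ to be willing. Conversely, an agent with $r_i$ neighbors on $A_k$ is informed and willing. This proves (1), for a whole epoch or an initial part of one.

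By (P1), the wrong agents form an insulated set. For $k\ge2$, formula (1) reads
$$R_k=\begin{cases}U(R_{k-1}\cup Z_k)&\text{if }A_k=A_{k-1},\\ U\big((V\setminus R_{k-1})\cup Z_k\big)&\text{otherwise.}\end{cases}\tag{A1}$$
Thus $(R_k)$ is a finite Markov chain that stays put with probability at least $(1-q)/2$ at every step. Its distribution converges, which gives part 1.

Both maps in (1) are nondecreasing in $X_{k-1}$. The first enlarges $X_{k-1}$ and the second shrinks it. Part 2 follows by induction.

Finally, the complement of $X_k(1-A)$ satisfies (1) with coins $A$ and initial set $V$. By monotonicity in the initial set, it contains $X_k(A)$. This is part 3. ∎

### Proof of Theorem 1

Fix an agent $i$ and a time $t$.

*Suppose some neighbor disagrees with $i$.* Then she knows the better action. If she is wrong, staying is optimal, since the adjustment has stopped.

If she is right, consider the longest interval ending at $t$ on which the better action is constant. On this interval the number of her neighbors who are right never falls. If she switched during the interval, her action was a best response then and remains one. If she did not, then either the interval starts at time $0$, or she was wrong just before it. In the first case all her neighbors agreed with her. In the second case at least half did, by Lemma 1 and (P2). At least half therefore agree with her at $t$, and her action is optimal.

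*Suppose all of $N[i]$ plays $a$.* If $d_i>h$, then $\tau d_i>1$ and $a$ is optimal at every belief. If $i$ is flexible, it suffices to show that she assigns probability at least $1/2$ to the event $H$ that $a$ is better at time $t$.

Let $\sigma$ be the start of her current spell without information, with $\sigma=0$ if she has never been informed. The starts of such spells form a sequence of stopping times that she observes, so we may argue for each separately. If $\sigma>0$, she was informed at $\sigma$ and, being flexible, took the better action. Thus $a$ was better just after $\sigma$. Since then she has learned only the event $E$ that no member of $N[i]$ has trembled or left $a$.

Condition on the whole history up to and including the adjustment at $\sigma$, and on all later shock times and trembles. Call this information $\mathcal F$. The coins drawn after $\sigma$, which include $A_1$ if $\sigma=0$, remain independent and fair. By Lemma 1, both $E$ and $H$ are nondecreasing in the indicators that these coins equal $a$. Also, $\mathbb P(H\mid\mathcal F)$ is $1$ or $1/2$. Harris's inequality gives
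$$\mathbb P(H\cap E\mid\mathcal F)\ge\tfrac12\,\mathbb P(E\mid\mathcal F).$$
Taking expectations given her information at $\sigma$ shows that her posterior for $H$ is at least $1/2$. ∎

### Proof of Proposition 1

If $R_k=V$ and $A_{k+1}=A_k$, then $R_{k+1}=V$. If $R_k\ne V$ and $A_{k+1}\ne A_k$, then by (A1) the insulated set $V\setminus R_{k+1}$ is disjoint from the nonempty insulated set $V\setminus R_k$. It is therefore empty. Hence $\mathbb P(R_{k+1}=V)\ge1/2$.

From either $V$ or $\emptyset$, the chain moves to $\emptyset$ with probability at least $(1-q)/2$. So $b=\lim_k\mathbb P(R_k=\emptyset)$ satisfies $b\ge\frac{1-q}{2}(\frac12+b)$, which gives $b\ge\frac{1-q}{2(1+q)}$. Therefore
$$\mathcal S^G\le1-b\le\frac12+\frac q{1+q}=\frac12+\frac{\epsilon}{\lambda+2\epsilon}.\qquad∎$$

### Proof of Proposition 2

An enclave is insulated, because its only outside link belongs to the gatekeeper, whose threshold is $2$. Its other members have threshold $1$ and form a connected graph. A cascade from the flexible member reaches all of them, and then the gatekeeper. Lemma A1 therefore applies with $\pi=1$ and $w=ms/n$. Since $\epsilon\le\lambda$, the limiting probability that no enclave is entirely right is at most
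$$\Big(1-\frac1{2(1+w)}\Big)^m\le\Big(\frac{1+w}2\Big)^m .$$

The core is connected and its members have degree at most $h+2$. By (P2), if one of them is wrong, then the whole core and all gatekeepers are wrong. The last display thus bounds the limiting probability that a core agent is wrong.

Any agent is right at the end of an epoch if she started it on the better action, which has probability $1/2$. The enclaves therefore contribute at most $w/2$ to the loss. ∎

### Proof of Theorem 2

If $\tau\delta>1$, nobody is flexible. Then $X_k=\emptyset$ for all $k$, and welfare is $1/2$.

If $\tau(\Delta-2)\le1$, then $\Delta\le h+2$ and every threshold is $1$. Each component is always unanimous, so an epoch without trembles leaves all actions unchanged. Every agent is then wrong with probability at least $(1-q)/2$, which proves part 1.

In part 2 we have $1\le\delta\le h$ and $\Delta\ge h+3$, so enclave networks are admissible. Apply Proposition 2 with $m\to\infty$ and $m/n\to0$. ∎

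### Proof of Lemma 2

Fix an agent $v$. Let $u$ be a nearest agent of degree greater than $h$, possibly $v$ herself. All agents before $u$ on a shortest path from $v$ to $u$ are flexible. By the first part of (P2), $v\in Y$ implies $u\in Y$. Writing $M=|Y\cap N[u]|$, the second part of (P2) gives
$$v\in Y\quad\Longrightarrow\quad M\ge\frac{d_u+1}2+\frac{h+2}2.\tag{A2}$$

Fix $z\ge0$ and put $W=\exp(-z|Y\setminus N[u]|)$, so that $e^{-z|Y|}=e^{-zM}W$. Since $W$ is nonincreasing in the coins, Harris's inequality gives
$$\mathbb E[\mathbb 1_{i\in Y}W]\le\mathbb P(i\in Y)\,\mathbb EW\qquad\text{for every }i.\tag{A3}$$
Combining (A2) with (A3) for $i=v$, we obtain
$$\mathbb E\big[\mathbb 1_{v\in Y}e^{-z|Y|}\big]\le e^{-z(d_u+1)/2}\,e^{-z(h+2)/2}\,\mathbb P(v\in Y)\,\mathbb EW .$$

Next, sum (A3) over $i\in N[u]$. This shows that $M$ has mean at most $(d_u+1)/2$ under the probability measure with density $W/\mathbb EW$. Jensen's inequality for that measure gives
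$$\mathbb E\,e^{-z|Y|}\ge e^{-z(d_u+1)/2}\,\mathbb EW .$$

Dividing the last two displays eliminates both $d_u$ and $W$. Summing over $v$ then yields
$$-\frac{d}{dz}\ln\mathbb E\,e^{-z|Y|}=\sum_v\frac{\mathbb E[\mathbb 1_{v\in Y}e^{-z|Y|}]}{\mathbb E\,e^{-z|Y|}}\le e^{-z(h+2)/2}\,\mathbb E|Y| .$$
Integrating over $z\in[0,\infty)$ gives $-\ln\mathbb P(Y=\emptyset)\le2\,\mathbb E|Y|/(h+2)$. ∎

### Proof of Theorem 3

Both $\tau s$ and $\tau(h+2)$ lie in $[1,5]$.

*Upper bound.* Put $\nu=n/s$ and $m=\lceil\log_2\nu\rceil$. For large $\nu$ the enclave network with $m$ enclaves exists. Proposition 2 bounds its loss by
$$\frac m{2\nu}+\frac{e^{m^2/\nu}}\nu=(1+o(1))\frac{\log_2\nu}{2\nu}.$$

*Lower bound.* We first show that the loss $L$ of a connected network on $n$ agents satisfies
$$L\ge\frac18\exp\Big(-\frac{2nL}{h+2}\Big).\tag{A4}$$
Note that $q\le1/2$. If all agents are flexible, the proof of Theorem 2 gives $L\ge1/4$. Assume therefore that some degree exceeds $h$.

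Let $L_k=1-\mathbb E|R_k|/n$, and condition on $Z_1,\dots,Z_k$. Let $Y$ and $Y'$ be the values of $X_k$ when $A_k=0$ and $A_k=1$, viewed as functions of $A_1,\dots,A_{k-1}$. By Lemma 1, $Y$ is insulated and nondecreasing in these coins, and $Y\subseteq Y'$. Since $A$ and $1-A$ have the same law, part 3 of that lemma gives
$$\mathbb P(i\in Y)+\mathbb P(i\in Y')\le1 .$$

This has two consequences. First, $\mathbb P(i\in Y)\le1/2$, so Lemma 2 applies. Second, the conditional probability that $i$ is wrong is
$$\tfrac12\mathbb P(i\in Y)+\tfrac12\big(1-\mathbb P(i\in Y')\big)\ge\mathbb P(i\in Y).$$
Thus $\mathbb E|Y|$ is at most the conditional expected number of wrong agents. Applying Lemma 2, and averaging over $Z_1,\dots,Z_k$ with Jensen's inequality, we get
$$\mathbb P(X_k=\emptyset)\ge\frac12\exp\Big(-\frac{2nL_k}{h+2}\Big).$$

If $X_k=\emptyset$, $A_{k+1}=1$ and epoch $k+1$ has no tremble, then everybody is wrong. Hence $L_{k+1}\ge\frac{1-q}2\,\mathbb P(X_k=\emptyset)$. Letting $k\to\infty$ proves (A4).

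Now take any network on $n$ agents. Each component evolves as a connected network with at most $n$ agents and tremble rate at most $\lambda$. The right side of (A4) decreases in $n$, so the loss $L$ of each component satisfies (A4) as written.

Put $y=2nL/(h+2)$ and $x=n/(4(h+2))$. Then (A4) says that $ye^y\ge x$, and so $y\ge\ln x-\ln\ln x$ whenever $x\ge e$. Averaging over components gives
$$L^*\ge\frac{h+2}{2n}(\ln x-\ln\ln x).$$
Since $\ln x=\ln(\tau n)+O(1)$, the proof is complete. ∎

### Proof of Corollary 1

In the dynamics of AOP with $\tau d_{\max}\le1$, actions change only after a tremble or the activation of a weak link (their Lemma 2 and Theorem 1). With probability $\lambda/(\lambda+\gamma+\epsilon)$, neither clock ticks during an epoch. Each agent is then wrong with probability $1/2$. The loss is therefore at least $\lambda/(4\lambda+2\gamma)$, whatever the network and the recovery rate of weak links. The loss of the enclave networks in Theorem 3 tends to zero. ∎

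### Proof of Theorem 4

We prove the required graph properties for the configuration model, in which half-edges are paired uniformly at random. They transfer to the uniform simple graph, because the probability of simplicity is bounded away from zero (Janson, 2009, equation (1.1)).

Put $\mu=\sum_jjp_j$, and take $h$ large enough that $\sum_{j\le h}j(j-1)p_j>\mu$. A *flexible cluster* is a component of the subgraph induced by $F$. We use three known results.

**(a)** (Janson, 2009, Theorem 3.5, retaining exactly the vertices of degree at most $h$.) There is a unique $\xi_h\in(0,1)$ with
$$\sum_{2\le j\le h}jp_j\,(1+\xi_h+\dots+\xi_h^{j-2})=\mu.\tag{A5}$$
The largest flexible cluster $K$ satisfies $|K|/n\to\chi_h=\sum_{j\le h}p_j(1-\xi_h^j)>0$ in probability.

**(b)** (Janson, 2009, Proposition 3.1.) If $p_1>0$, then $|G_n|/n\to\chi=\sum_jp_j(1-\xi^j)$ in probability, where $\xi\in(0,1)$ solves (A5) with $h=\infty$. The second largest component has $o_p(n)$ vertices.

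**(c)** (van der Hofstad, 2024, Theorem 4.1.) The graph converges locally in probability to the branching tree in which the root has degree $j$ with probability $p_j$, and every other vertex has degree $j$ with probability $jp_j/\mu$.

In this tree, (A5) is the extinction equation for flexible descendants. So $1-\xi_h$ is the probability that a given child of the root starts an infinite flexible subtree, and $\chi_h$ is the probability that the root lies in an infinite flexible cluster.

As $h\to\infty$, $\xi_h$ decreases to the solution of (A5) with $h=\infty$. If $p_1>0$, it follows that $\chi_h\to\chi$. If all degrees are at least two, that solution is $0$ and $\chi_h\to1$.

*Part 1.* For all sufficiently large $h$, with high probability $K\subseteq G_n$ and $|K|\ge(1-\eta/2)|G_n|$. Fix such an $h$, and fix $j\ge h+3$ with $p_j>0$.

A *tuft* consists of a center of degree $j$ that has exactly $j-1$ neighbors of degree one, together with those neighbors. We say that it is *attached* to the center's remaining neighbor. We claim that linearly many tufts are attached to $K$. Put
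$$\kappa=jp_j(p_1/\mu)^{j-1}(1-\xi_h)>0.$$
By (c), for any fixed $D$, at least $(\kappa-o_p(1))n$ tufts are attached to flexible clusters of size at least $D$. Also by (c), these clusters contain $(\chi_h+\beta_D+o_p(1))n$ agents, where $\beta_D\to0$ as $D\to\infty$. By (a), only $(\beta_D+o_p(1))n$ of these agents lie outside $K$, and each has at most $h$ neighbors. Choose $D$ with $h\beta_D<\kappa/2$. Then with high probability at least $\kappa n/3$ tufts are attached to $K$.

Tufts are disjoint. They are insulated, since the center has one outside neighbor and threshold at least $2$. A tremble by the center informs its $j-1$ neighbors of degree one. These are flexible, and $j-1$ is at least the center's threshold, so the center resets the tuft.

Lemma A1 therefore applies with $\pi=1/j$. For $\epsilon\le\lambda$, the limiting probability that none of these tufts is entirely right is at most $(1-\frac1{4j})^{\kappa n/3}$. When one of them is right, all of $K$ is right, by (P2). Hence
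$$\mathcal S^{G_n}\ge\Big(1-\frac\eta2\Big)\Big(1-\big(1-\tfrac1{4j}\big)^{\kappa n/3}\Big)\ge1-\eta$$
for large $n$.

*Part 2.* Let $V_3$ be the set of agents of degree at least three. Form a multigraph on $V_3$, the *kernel*, by replacing each path through agents of degree two with a single edge. By symmetry, the kernel is a uniform pairing of the $\ell$ half-edges of $V_3$. We have $\ell\ge c_0n$ for large $n$. Here and below, the positive constants $c_i$ do not depend on $h$.

We claim that for some $\alpha>0$, with high probability, no set of $b$ kernel vertices with $1\le b\le\alpha n$ spans $f=\lceil3b/2\rceil$ or more edges.

By Hölder's inequality, such a set has $v\le c_1b^{7/8}n^{1/8}$ half-edges. Choose one half-edge from each of $f$ internal edges and expose their partners in turn. For small $\alpha$, this bounds the probability that the set spans $f$ or more edges by
$$\binom vf\Big(\frac v{\ell-2f}\Big)^f\le\Big(\frac{c_2v^2}{bn}\Big)^f\le\Big(c_3(b/n)^{3/4}\Big)^{3b/2}.$$
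There are at most $(en/b)^b$ sets of size $b$. The probability that the claim fails is therefore at most
$$\sum_{1\le b\le\alpha n}\big(c_4(b/n)^{1/8}\big)^b .$$
If $c_4\alpha^{1/8}\le1/2$, this tends to zero by dominated convergence.

Take $h\ge1$ large enough that $\chi_h>\max\{1-\alpha,\,p_2,\,1/2\}$. With high probability, $K$ lies in $G_n$, meets $V_3$, and omits fewer than $\alpha n$ agents.

Let $C$ be a nonempty insulated set of $G_n$. By (P2), it contains both neighbors of each of its members of degree two. Since $G_n$ is connected and meets $V_3$, so does $C$ meet $V_3$. Again by (P2), each member of $C\cap V_3$ has at least three neighbors in $C$: all her neighbors if her degree is at most $h+2$, and at least $h+2$ otherwise. Each of these links leads, through agents of degree two in $C$, to a member of $C\cap V_3$.

Thus $C\cap V_3$ spans at least $\frac32|C\cap V_3|$ kernel edges, and the claim gives $|C|>\alpha n$. It follows that $C$ meets $K$, and by (P2) it contains $K$. No two nonempty insulated sets are therefore disjoint, and Proposition 1 completes the proof. ∎
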